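# Optimal Rates of Convergence for Learning a Regulator in Sobolev–Matérn Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many evaluations of the dynamics are needed to regulate a control-affine system almost optimally. The drift is unknown within a ball of the native space $H^\tau$, where the state dimension is $d\ge2$ and $\tau>d+3$. The input field and the cost are smooth and known, and the state cost is bounded below by a positive definite quadratic. The input acts at the origin, the linearization is stabilizable, and the initial states lie inside a compact sublevel set of the value function. With $N$ centers, the minimax excess cost, integrated over initial states and capped at one, has exact order $N^{-(2\tau-2)/d}$ for deterministic centers, $N^{-(2\tau-1)/d}$ for randomized centers, and $N^{-(2\tau-2)/(2\tau+d-1)}$ under Gaussian observation noise. The value function need not be differentiable away from the origin. An example shows that, for $d\ge3$, well-separated centers can miss the deterministic rate by a power of $N$. Only evaluations are counted, not arithmetic.

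## I. Introduction

Let the state of a plant evolve in a bounded open set $\Omega\subset\mathbb R^d$ according to
$$\dot x=f(x)+g(x)u,\qquad f(0)=0 .$$
The task is to bring it to the origin while minimizing
$$J=\int_0^\infty r(x,u)\,dt,\qquad r(x,u)=Q(x)+u^{\mathsf T}Ru .$$
A trajectory that leaves $\Omega$ has infinite cost. The infimum of $J$ from the initial state $x$ is the value function $V_f(x)$. On an open set where it is $C^1$, it solves the Hamilton–Jacobi–Bellman (HJB) equation $\mathcal H(x,\nabla V_f)=0$, with
$$\mathcal H(x,p)=Q+p\cdot f-\tfrac12p^{\mathsf T}Gp,\qquad G=\tfrac12gR^{-1}g^{\mathsf T}.$$
There the optimal feedback is $\mu_f=-\frac12R^{-1}g^{\mathsf T}\nabla V_f$, and every trajectory satisfies
$$\tfrac{d}{dt}V_f(x)+r(x,u)=(u-\mu_f(x))^{\mathsf T}R\,(u-\mu_f(x)).\tag{1}$$

Galerkin methods for this problem go back at least to [1]. Bouland, Niu, Paruchuri, Kurdila, Burns and Schuster [2] placed policy evaluation in a native space and bounded the value and controller errors by the power function of the centers. Their bounds assume a source condition on the value function, persistence of excitation, and convergence of the Galerkin scheme. They propose to use such bounds to decide how many centers are needed and where to put them. Upper bounds for one scheme cannot settle that question, and value functions of smooth problems often have kinks. We study the question for all schemes at once, taking the centers to be the points at which the drift is evaluated.

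Excess costs that are quadratic in the estimation error are known for linear systems [3], for finitely parametrized nonlinear systems [4], and for decision processes that satisfy stability conditions [5]. For kernel models of the dynamics, [6] and [7] give upper bounds on regret. Hu and Simchi-Levi [8] recently found the minimax regret when the transition densities lie in a Sobolev native space, but deterministic plants have no such densities. We know of no earlier matching upper and lower rates for the nonparametric regulation problem.

### A. Summary of New Results

A method observes $f$ at $N$ adaptively chosen centers and then returns a causal controller. Let $e_N$ be the minimax expected excess cost over a ball of drifts in $H^\tau$. Under the assumptions of Section II-B, which include $d\ge2$ and $\tau>d+3$, Theorems 2 and 3 give the following exact orders.

| Observations | Method | Order of $e_N$ |
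|---|---|---|
| exact | deterministic | $N^{-(2\tau-2)/d}$ |
| exact | randomized | $N^{-(2\tau-1)/d}$ |
| noisy | arbitrary | $N^{-(2\tau-2)/(2\tau+d-1)}$ |

Three features deserve mention.

1. The exponents are the same for every system that meets the assumptions, whether or not it is fully actuated or has a smooth value function. There are no logarithmic gaps.
2. Randomization improves the exponent, and with noise the effective dimension is $d-1$. Both facts come from Theorem 1: the second-order effect of a drift change supported on a set of diameter $\ell$ carries an extra factor $\ell$, even in the presence of kinks.
3. The optimal designs refine the centers where optimal trajectories accumulate. Theorem 4 shows that well-separated centers can be polynomially worse when $d\ge3$.

Several ingredients have known origins. The dimension $d-1$ appears in the estimation of an integral curve of a noisy vector field [9]. Multilevel random sampling follows [10], and refinement according to a measure follows [11]. First-order $L^1$ stability of Hamilton–Jacobi equations was derived from semiconcavity in [12]; see also [13]. Theorem 1 carries that mechanism to second derivatives and localizes it.

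## II. Theoretical Foundations

### A. Symbols and Definitions

The positive constants $c,C$ may change from line to line. They do not depend on $N$, on mesh sizes, or on the unknown drift. A function $v$ is semiconcave if $D^2v\preceq CI$ in the sense of distributions. For $P\succ0$, let $|x|_P^2=x^{\mathsf T}Px$. For a $C^1$ field with $\delta(0)=0$, put
$$[\delta](x)=|\delta(x)|/|x|+|D\delta(x)|,$$
omitting the first term at $x=0$. On the flat torus used below, $|x|$ is the distance to the origin, and $[\delta]\le2\|D\delta\|_\infty$.

### B. Native Spaces and the Learning Problem

The Sobolev–Matérn kernel of smoothness $\tau-d/2$ has native space $H^\tau(\mathbb R^d)$ [14]. Given a nominal drift $f_0$ and $\rho>0$, let
$$\mathcal F=\{f_0+\phi:\ \phi(0)=0,\ \|\phi\|_{H^\tau(\mathbb R^d;\mathbb R^d)}\le\rho\}.$$

**Standing assumptions.** We have $d\ge2$ and $\tau>d+3$. The functions $f_0,g,Q$ are $C^\infty$ on $\mathbb R^d$, with $f_0(0)=0$, $g(0)\ne0$, $Q(0)=0$ and $Q(x)\ge c|x|^2$. Also $R\succ0$. The initial states form an open set $\Omega_0\subset\Omega$ that contains the origin. Every $f\in\mathcal F$ satisfies:

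**(H)** The pair $(Df(0),g(0))$ is stabilizable, and for some $c_0>\sup_{\Omega_0}V_f$ the set $K=\{V_f\le c_0\}$ is a compact subset of $\Omega$.

By Lemma 2 below, if $f_0$ satisfies (H) and $\rho$ is small, then so does every $f\in\mathcal F$.

A *controller* generates an input for each initial state and each plant. It must be causal in the following sense: two drifts that agree on an open set containing the initial state produce the same input until the state leaves that set. This includes static and dynamic state feedback with unique closed-loop solutions, even if the feedback keeps learning online. If $J_f(x)$ is the resulting cost, the excess cost is
$$\mathcal E=\int_{\Omega_0}\big(J_f(x)-V_f(x)\big)\,dx .$$

A *method* chooses centers $\xi_1,\dots,\xi_N\in\Omega$, each of which may depend on earlier observations, and returns a controller. Centers may be repeated. There are three models.

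- **det:** the method is deterministic and observes $f(\xi_i)$.
- **ran:** the method may randomize and observes $f(\xi_i)$.
- **noisy:** the method may randomize and observes $f(\xi_i)+\varepsilon_i$, with independent standard Gaussian vectors $\varepsilon_i$.

In each model,
$$e_N=\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\ \mathbb E\min\{1,\mathcal E\}.$$
The cap prevents an exponentially unlikely failure to stabilize from making the expectation infinite.

### C. Properties of the Value Function

The next two lemmas are proved in the Appendix. The first adds parameter dependence to the local theory of Lukes [15].

**Lemma 1.** *Let $f_\circ\in\mathcal F$. There are $P\succ0$, $\gamma>0$ and an arbitrarily small ellipsoid $B=\{|x|_P<r_0\}$ with the following properties. They hold uniformly for drifts $f,f'$ that vanish at $0$ and are sufficiently $C^2$-close to $f_\circ$ on a fixed neighborhood of $0$.*

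1. *On $B$, $V_f$ is a $C^2$ solution of the HJB equation, with $|D^2V_f|\le C$ and $c|x|^2\le V_f\le C|x|^2$. The flow of $f'+g\mu_f$ preserves $B$ and contracts $|\cdot|_P$-distances at rate $\gamma$. The flow $X_f(t,x)$ of $f+g\mu_f$ is optimal, and $|X_f-X_{f'}|\le C\|f-f'\|_{C^1}$.*

2. *Put $\delta=f'-f$ and $f^s=f+s\delta$. Then $V=V_{f^s}(x)$ is $C^2$ on $B\times[0,1]$. With $X=X_{f^s}(t,x)$,*
$$\partial_sV=\int_0^\infty(\nabla V\cdot\delta)(X)\,dt,\qquad |\partial_sV|^2+|\nabla\partial_sV|^2+|\partial_s^2V|\le C\Lambda^2,\tag{2}$$
*where $\Lambda=\int_0^\infty|X|\,[\delta](X)\,dt$.*

3. *If $f=f_\circ$ is smooth, then so is $V_f$ on $B$, and $w=\partial_sV|_{s=0}$ satisfies*
$$|\nabla V_{f'}-\nabla V_f-\nabla w|\le C\|\delta\|_{C^1}\|\delta\|_{C^2}\quad\text{on }B.\tag{3}$$

The second lemma removes the boundary.

**Lemma 2.** *Let $f_\circ\in\mathcal F$, with $K$ as in (H). There is a control problem of the same form on a flat torus $\mathbb T\supset\Omega$, with smooth $g$ and $Q\ge c|x|^2$, whose input field and cost agree with the original ones on $K$, apart from idle extra inputs. There are also a cutoff $\chi_K\in C_c^\infty(\Omega)$ equal to one near $K$, and constants $\epsilon_0,T,c_1$, such that Lemma 1 and the following statements hold on*
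$$\mathcal U=\{f\in C^2(\mathbb T):\ f(0)=0,\ \|f-\chi_Kf_\circ\|_{C^2}<\epsilon_0\}.$$

1. *The torus value functions are uniformly bounded, Lipschitz and semiconcave, and $\|V_f-V_{f'}\|_\infty\le C\|f-f'\|_\infty$. Optimal controls exist, and every optimal trajectory is in $\frac14B$ at time $T$.*

2. *If $\chi_Kf\in\mathcal U$, then $V_{\chi_Kf}\le c_1-c$ on $\Omega_0$. Every trajectory of cost below $c_1$ stays in $K$, both for the original drift $f$ and for the torus drift $\chi_Kf$.*

Sections III-A to III-C work on the torus. For $f\in\mathcal U$, define $\Phi(f)=\int_{\Omega_0}V_f\,dx$ and the finite measure
$$m_f(A)=|A|+\int_B\int_0^\infty e^{-\gamma t}\,\mathbf 1_A(X_f(t,x))\,dt\,dx .$$
Its second term records where optimal trajectories crowd together on their way to the origin.

We also write
$$S^f_t\Psi(x)=\inf_u\Big\{\int_0^tr\,dt'+\Psi(x(t))\Big\}.$$
Dynamic programming gives $S_t^fV_f=V_f$. Hence, if $\Psi\ge V_f$ with equality on $\frac12B$, then
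$$S_T^f\Psi=V_f,\qquad V_f\le S^f_t\Psi\le V_f+\sup(\Psi-V_f).\tag{4}$$

## III. Offline Learning in a Native Space

### A. Sensitivity to a Local Change of the Drift

**Theorem 1.** *Let $f^s=f+s\delta\in\mathcal U$ for $0\le s\le1$, and let the support of $\delta$ have diameter at most $\ell$. Then, in the sense of distributions,*
$$\Big|\frac{d^2}{ds^2}\Phi(f^s)\Big|\le C\,\ell\,\sup_{0\le s'\le1}\int[\delta]^2\,dm_{f^{s'}} .$$

*Proof.* We may assume $\ell\le\operatorname{diam}\mathbb T$. The support condition gives
$$\|\delta\|_\infty\le C\ell,\qquad\|\delta\|_{L^2}\le C\ell\|\delta\|_{H^1}.\tag{5}$$

*(1) Terminal cost.* Choose $C_0$ with $|V_{f^s}-V_f|\le C_0\ell$. Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12B$, and put
$$\Psi_s=V_f+\chi\,(V_{f^s}-V_f)+(1-\chi)C_0\ell .$$
By (4), $S^{f^s}_T\Psi_s=V_{f^s}$ and $|S_t^{f^s}\Psi_s-V_f|\le C\ell$. By (2), with $a_0=C\Lambda^2\mathbf 1_B$,
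$$D^2_{(x,s)}\Psi\preceq\operatorname{diag}(CI,a_0),\qquad|\partial_s^2\Psi|\le a_0 .\tag{6}$$

We have $\frac d{dt}|X|_P\le-\gamma|X|_P$, and $|\cdot|_P$ varies by at most $C\ell$ on $\operatorname{supp}\delta$. Therefore $\int_0^\infty|X|\mathbf 1_{\operatorname{supp}\delta}(X)\,dt\le C\ell$. The Cauchy–Schwarz inequality and $|X|\le Ce^{-\gamma t}$ now give
$$\int a_0\,dx\le C\ell\int[\delta]^2\,dm_{f^s}.\tag{7}$$

*(2) Regularization.* Mollify $f,\delta,g,Q,\Psi_s,a_0$ in $x$ at a scale less than $\ell$, keeping their names. This preserves (5), (6) and the integral of $a_0$, and does not increase $\|\delta\|_{H^1}$. With $\mathcal H$ formed from $f^s$, solve
$$\partial_tU=\nu\Delta U+\mathcal H(x,s,\nabla U),\qquad U|_{t=0}=\Psi_s .$$
Write
$$p=\nabla U,\qquad b=f^s-Gp,\qquad\mathcal L=\partial_t-b\cdot\nabla-\nu\Delta .$$
The maximum principle gives $0\le U\le C$. Moreover,
$$\mathcal LU=Q+\tfrac12p^{\mathsf T}Gp,\qquad\mathcal Lp=\mathcal H_x .$$

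With $\langle p\rangle=(1+|p|^2)^{1/2}$, convexity gives $\mathcal L\langle p\rangle\le|\mathcal H_x|\le C\langle p\rangle(1+|g^{\mathsf T}p|)$. At a spatial maximum of $\log\langle p\rangle-U$ we have $\nabla\log\langle p\rangle=p$. The time derivative there is thus at most
$$C(1+|g^{\mathsf T}p|)-c|g^{\mathsf T}p|^2+\nu|p|^2\le C+\nu|p|^2 .$$
It follows that, for small $\nu$, the solution exists on $[0,T]$ and $|p|\le C$.

The solution is smooth in $(t,x)$ and $C^2$ in $s$. By stability and uniqueness of Lipschitz viscosity solutions [16], it converges uniformly to $S_t^{f^s}\Psi_s$ as $\nu$ and the mollification scale tend to zero. We may therefore assume that
$$U\le C(Q+\ell),\qquad|U-v_*|\le C_1\ell\quad\text{on }[0,T]\times\operatorname{supp}\delta,\tag{8}$$
where $v_*$ is the value of $V_f$ at one point of the support.

*(3) A matrix inequality.* Fix $s$. Take a smooth nondecreasing $\Theta:\mathbb R\to[1,2]$ with bounded derivatives and $\Theta'\ge c$ on $[-C_1,C_1]$. Put
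$$\kappa=\Gamma e^{\Gamma t}\,\Theta\big((U-v_*)/\ell\big).$$
For a large constant $\Gamma$ and $\nu\le c\ell^2$, the formula for $\mathcal LU$ yields
$$\mathcal L\kappa\ge(\Gamma-1)\kappa+(Q/\ell)\mathbf 1_{\operatorname{supp}\delta}.\tag{9}$$
The last term expresses that trajectories cross the support quickly. Define $a\ge0$ by
$$\mathcal La=F:=\frac{|D\delta^{\mathsf T}p+\kappa\delta|^2}{1+Q/\ell},\qquad a|_{t=0}=a_0 .$$
We claim that
$$Z:=\operatorname{diag}(\kappa I,a)-D^2_{(x,s)}U\succeq0 .\tag{10}$$

We use the maximum principle for tensors [17]. Replace $a$ temporarily by $a+\epsilon(1+t)$. Then $Z\succ0$ at $t=0$, by (6). Suppose that $Z$ first becomes singular at $(t,x)$, with null vector $e=(y,\sigma)$. Holding $e$ fixed, we have $\mathcal L(e^{\mathsf T}Ze)\le0$ at that point.

Differentiating the equation twice in the direction $e$ gives, with $\varpi=\nabla\partial_eU$,
$$\mathcal L\partial_e^2U=y^{\mathsf T}\mathcal H_{xx}y+2\sigma\,p^{\mathsf T}D\delta\,y+2\varpi^{\mathsf T}(\mathcal H_{px}y+\sigma\delta)-\varpi^{\mathsf T}G\varpi .\tag{11}$$
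The first $d$ rows of $Ze=0$ say that $\varpi=\kappa y$. Hence (11) is at most
$$C\kappa|y|^2+2\sigma\,y\cdot(D\delta^{\mathsf T}p+\kappa\delta)\le\big(C\kappa+1+(Q/\ell)\mathbf 1_{\operatorname{supp}\delta}\big)|y|^2+F\sigma^2,$$
where $C$ is independent of $\Gamma$. For large $\Gamma$, (9) then gives $\mathcal L(e^{\mathsf T}Ze)\ge|y|^2+\epsilon\sigma^2>0$, a contradiction. Letting $\epsilon\to0$ proves (10).

*(4) Integration.* Put
$$M=\kappa I-D_x^2U,\qquad q=\nabla\partial_sU,\qquad n=a-\partial_s^2U .$$
By (10), $M\succeq0$, $n\ge0$ and $qq^{\mathsf T}\preceq nM$. Taking $e=(0,1)$ in (11), we find
$$\mathcal Ln=F-2q\cdot\delta+q^{\mathsf T}Gq\le F+n+|\delta|^2\operatorname{tr}M+n\operatorname{tr}(GM).$$

Near a kink, $\operatorname{tr}(GM)$ need not stay bounded as $\nu\to0$. It is cancelled by the divergence of the closed loop, since
$$\operatorname{div}b\ge\operatorname{tr}(GM)-C,\qquad\frac d{dt}\int v\,dx=\int(\mathcal Lv-v\operatorname{div}b)\,dx\tag{12}$$
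for every smooth $v$. Consequently,
$$\frac d{dt}\int(a+n)\le C\int(a+n)+2\int F+\int|\delta|^2\operatorname{tr}M .$$

Since $U\ge0$ and $D_x^2U\preceq CI$, we have $|p|^2\le CU$. Together with (8), this gives $F\le C(\ell|D\delta|^2+|\delta|^2)$. Integration by parts and (5) give
$$\int|\delta|^2\operatorname{tr}M=\int\big(d\kappa|\delta|^2+p\cdot\nabla|\delta|^2\big)\le C\ell\|\delta\|_{H^1}^2 .$$
Initially $a+n\le3a_0$, so Gronwall's inequality yields
$$\int|\partial_s^2U(T)|\le\int(a+n)(T)\le C\int a_0+C\ell\|\delta\|^2_{H^1}.$$
Now use (7) and the bound $\|\delta\|_{H^1}^2\le C\int[\delta]^2dx$ for the unmollified field, and remove the regularization. ∎

The same computation shows that optimal trajectories do not concentrate in bounded time.

**Lemma 3.** *Let $Y(t,x)$ be a measurable choice of optimal trajectories for $f\in\mathcal U$. For $t\le T$, the image of Lebesgue measure under $Y(t,\cdot)$ has density at most $C$.*

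*Proof.* Take a smooth $\varphi\ge0$ with $\|\varphi\|_{C^2}\le1$. Regularize as above, with $\delta=0$ and $\Psi_s=V_f-s\varphi$. The argument for (10), applied only to the $x$-block with $\Theta\equiv1$, gives $\operatorname{div}b\ge-C$.

The function $-\partial_sU$ is nonnegative and is annihilated by $\mathcal L$. So (12) gives, in the limit,
$$\int\big(V_f-S^f_t(V_f-\varphi)\big)\,dx\le C\int\varphi\,dx .$$
The integrand on the left is at least $\varphi(Y(t,x))$. By homogeneity, $\int\varphi(Y)\,dx\le C\int\varphi\,dx$ for all smooth $\varphi\ge0$. ∎

### B. The Controller

Given a model $\hat f\in\mathcal U$, we use a dual-mode controller in the spirit of [18]. On $[0,T]$ it applies an open-loop control $\hat u$ that is optimal for $\hat f$, selected measurably in the initial state. Afterwards it applies the local feedback $\mu_{\hat f}$.

Put $\delta=\hat f-f$ and $f^s=f+s\delta$. Let $x_s(t)$ be the trajectory of this controller on the plant $f^s$, and define
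$$m'_s(A)=\int_{\Omega_0}\int_0^\infty e^{-\gamma t}\mathbf 1_A(x_s(t))\,dt\,dx .$$

**Lemma 4.** *Suppose that $f^s\in\mathcal U$ for $0\le s\le2$ and that $\|\delta\|_\infty$ is sufficiently small. Then $|x_s-x_1|\le C\|\delta\|_\infty$, $m_1'\le Cm_{\hat f}$, and $J_f<c_1$ on $\Omega_0$. Moreover,*
$$\mathcal E\le-\big(\Phi(f)-2\Phi(f+\delta)+\Phi(f+2\delta)\big)+C\sup_s\|\delta\|_{L^2(m_s')}\big\|[\delta]\big\|_{L^2(m'_s)} .\tag{13}$$

*Proof.* The controls $\hat u$ are bounded in $L^2(0,T)$, and $x_1(T)\in\frac14B$. By Gronwall's inequality, $x_s(T)\in B$. The contraction in Lemma 1 then gives, for all $t$,
$$|x_s(t)|\le Ce^{-\gamma t},\qquad|\partial_sx_s(t)|\le C\int_0^te^{-\gamma(t-t')}|\delta(x_s(t'))|\,dt' .$$
This proves the first assertion. The second follows from Lemma 3, because $x_1(t)=X_{\hat f}(t-T,x_1(T))$ for $t\ge T$.

The HJB equation for $\hat f$ on $B$ shows that the cost on the plant $f^s$ is $J_s=I_s+(s-1)\tilde I_s$, where
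$$I_s=\int_0^Tr(x_s,\hat u)\,dt+V_{\hat f}(x_s(T)),\qquad\tilde I_s=\int_T^\infty(\delta\cdot\nabla V_{\hat f})(x_s)\,dt .$$
In particular, $J_0\le V_{\hat f}+C\|\delta\|_\infty<c_1$ on $\Omega_0$.

Let $A_0$ and $A_1$ be the norms of $\delta(x_s)$ and $[\delta](x_s)$ in $L^2(e^{-\gamma t}dt)$, so that $A_0\le CA_1$. The norm of $\partial_sx_s$ in this space and its supremum on $[0,T]$ are both at most $CA_0$. The second variational equation then gives $|\partial_s^2x_s|\le CA_0A_1$ on $[0,T]$. Since $|\nabla(\delta\cdot\nabla V_{\hat f})|\le C|x|[\delta]$ on $B$, we obtain
$$|\partial_s^2I_s|+|\partial_s\tilde I_s|\le CA_0A_1 .$$
Hence $J_0-2J_1+J_2\le C\int_0^2A_0A_1\,ds$.

Finally, $J_1=V_{f+\delta}$ and $J_2\ge V_{f+2\delta}$, so
$$J_0-V_f\le(J_0-2J_1+J_2)-(V_f-2V_{f+\delta}+V_{f+2\delta}).$$
Integrate over $\Omega_0$ and apply the Cauchy–Schwarz inequality. ∎

### C. Offline Rates of Convergence

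**Theorem 2.** *Under the standing assumptions,*
$$e_N^{\rm det}\le CN^{-\frac{2\tau-2}d},\qquad e_N^{\rm ran}\le CN^{-\frac{2\tau-1}d},\qquad e_N^{\rm noisy}\le CN^{-\frac{2\tau-2}{2\tau+d-1}} .$$
*Each bound is attained by two rounds of sampling followed by the controller of Section III-B.*

*Proof.* *(1) A multilevel decomposition.* Give the torus an integer side length. Let $h=2^{-L}$ and $h_l=2^{-l}h$. Fix $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $\phi\in H^\tau(\mathbb T)$ with $\phi(0)=0$, define
$$\Pi_l\phi=\sum_k\chi(\cdot/h_l-k)\,P_{l,k}\phi,\qquad\Pi_{-1}=0 .$$
Here $P_{l,k}\phi$ is the tensor-product polynomial interpolant at the points $h_l(k+\{0,\dots,\lceil\tau\rceil\}^d)$.

To the cell $\omega=h_l(k+[-1,1]^d)$ of level $l$, attach
$$\psi_\omega=\chi(\cdot/h_l-k)\,(\Pi_l-\Pi_{l-1})\phi .$$
This function is supported in $\omega$ and vanishes at $0$. It is a linear combination of boundedly many values of $\phi$, with coefficient functions whose $j$th derivatives are $O(h_l^{-j})$.

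Let $\omega^*$ be a sufficiently large fixed dilate of $\omega$, and let $a_\omega$ be the $H^\tau(\omega^*)$ seminorm of $\phi$. The Bramble–Hilbert lemma [19] and Sobolev embedding give, for $l\ge1$ and $j\le2$,
$$\|D^j\psi_\omega\|_\infty\le Ch_l^{\tau-j-d/2}a_\omega,\qquad\sum_{\text{level }l}a_\omega^2\le C\|\phi\|^2_{H^\tau}.\tag{14}$$
They also give $\phi=\sum_\omega\psi_\omega$ in $C^2$.

In the noisy model, each unknown value needed for a cell of level $l$ is estimated by the mean of $n_l=\lceil8^lh^{1-2\tau}\rceil$ fresh observations. The value $\phi(0)=0$ is known. In each round we condition on every mean having error at most $(hn_l)^{-1/2}$. The number of means is polynomial in $1/h$, so the excluded event has probability $O(e^{-c/h})$. After conditioning, the errors remain independent and symmetric, and their second moments do not increase.

*(2) The first round.* The class $\mathcal F$ is compact in $C^2(\overline\Omega)$. Apply Lemma 2 at each of its members, and extract a finite cover by sets
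$$\{f:\|\chi_K(f-f_\circ)\|_{C^2}<\epsilon_0/4\}.$$
For each set in the cover, estimate $\Pi_0\phi$, where $\phi=\chi_K(f-f_\circ)$. This needs observations only in $\Omega$. Select a set whose estimate has $C^2$ norm below $\epsilon_0/3$. For small $h$ such a set exists, and it satisfies $\|\phi\|_{C^2}<\epsilon_0/2$.

We work on the corresponding torus and write $f=\chi_Kf_\circ+\phi$. By Lemmas 2 and 4, the excess cost computed there will equal that of the original plant. Let $\bar f$ be $\chi_Kf_\circ$ plus the estimate of $\Pi_0\phi$, and put $m=m_{\bar f}$. From now on the first round is held fixed.

*(3) The second round.* Put $\eta^2=h^{2\tau-1}$ in the model ran, and $\eta^2=h^{2\tau-2}$ otherwise. Give a cell of level $l$ the weight
$$w_\omega=h_l^{2\tau-2-d}\,m(\omega^*).$$
Retain all cells of level $0$, and those cells of levels $1\le l\le L$ for which $2^lw_\omega>\eta^2$. The model $\hat f$ is $\chi_Kf_\circ$ plus one term for each retained cell.

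- **det:** the term is $\psi_\omega$.
- **ran:** the term is $\psi_\omega/\pi_\omega$ with probability $\pi_\omega$ and zero otherwise, independently across cells. Here $\pi_\omega=1$ at level $0$, and $\pi_\omega=\min\{1,2^lhw_\omega/\eta^2\}\ge h$ at the other levels.
- **noisy:** the term is the estimate of $\psi_\omega$ described in (1).

The weights at level $l$ sum to at most $Ch_l^{2\tau-2-d}$. So, in all three models, the expected number of cells sampled at level $l$ is at most
$$Ch^{-d}\,2^{-l(2\tau-3-d)} .$$
The model det therefore uses $Ch^{-d}$ observations. The model ran does too, except with probability $e^{-ch^{-d}}$ by Chernoff's bound; on that event it stops and accepts the loss $1$. Since $2\tau-3-d>3$, the noisy model uses $Ch^{-(2\tau+d-1)}$ observations. Choose the smallest $h$ that the budget allows. It remains to prove $\mathbb E\mathcal E\le C\eta^2$.

*(4) The model error.* Write
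$$\delta=\hat f-f=\beta+\sum_{\text{retained}}\zeta_\omega,\qquad\beta=-\sum_{\text{not retained}}\psi_\omega .$$
The $\zeta_\omega$ are independent, centered, supported in $\omega$, and zero at the origin.

For $j=1,2$, the fields $f-\bar f$ and $\beta$, and the sum of any subfamily of the $\zeta_\omega$, have $C^j$ norm $O(h^{\tau-1-j-d/2})$. This follows from (14), from $\pi_\omega\ge h$, and from the bound $\sum_{l\le L}h_l^{-j}(hn_l)^{-1/2}$ for the noise. As $\tau-2-d/2>2$, all drifts used below lie, for small $h$, in the convex set
$$\mathcal W=\{f'\in\mathcal U:\|f'-\bar f\|_{C^1}<\epsilon_1h^2\},$$
where $\epsilon_1$ is a small fixed constant.

Let $m'$ be any measure $m_{f'}$ with $f'\in\mathcal W$, or any measure $m_s'$ from Lemma 4. The trajectory comparisons in Lemmas 1 and 4 involve distances at most $h^2=h_L$. Hence
$$m'(\omega)\le Cm(\omega^*)\qquad(l\le L).\tag{15}$$
For $l>L$ we use instead $m'(\omega)\le C$ and $2^lh_l^{2\tau-2-d}\le h^{4\tau-5-2d}\le\eta^2$. Thus every cell that is not retained satisfies $h_l^{2\tau-2-d}m'(\omega)\le C2^{-l}\eta^2$. Summing (14), with bounded overlap within a level and the triangle inequality between levels, gives
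$$h^{-1}\|\beta\|_{L^2(m')}+\|[\beta]\|_{L^2(m')}\le C\eta .\tag{16}$$

Next put $Y_l^2=\sum_{\text{level }l}m(\omega^*)\|D\zeta_\omega\|_\infty^2$. We claim that
$$\mathbb EY_l^2\le C\,2^{-l}\eta^2/h .\tag{17}$$
In the model det, $Y_l=0$. In the model ran, use (14) and $\pi_\omega^{-1}-1\le\eta^2/(2^lhw_\omega)$. In the noisy model, $\mathbb EY_l^2\le Ch_l^{-2}/n_l$. This proves (17).

By (15) and (16),
$$h^{-1}\|\delta\|_{L^2(m')}+\|[\delta]\|_{L^2(m')}\le C\Big(\eta+\sum_lY_l\Big).$$
So, by (17), the last term of (13) has expectation at most $C\eta^2$.

*(5) The second difference.* Following Lindeberg's replacement method, add the $\zeta_\omega$ one at a time. Each ranges over a finite-dimensional space of fields supported in $\omega$. On a translate of that space, intersected with $\mathcal W$, Theorem 1 shows that $\Phi$ is semiconvex and semiconcave, hence differentiable. By Theorem 1 with $\ell=Ch_l$, and by (15), its first-order Taylor remainder is at most
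$$Ch_l\,m(\omega^*)\|D\zeta_\omega\|^2_\infty .$$
The linear term has conditional mean zero. Thus, for $t=1,2$,
$$|\mathbb E\Phi(f+t\delta)-\Phi(f+t\beta)|\le C\sum_lh_l\,\mathbb EY_l^2\le C\eta^2 .$$
Theorem 1 with $\ell=\operatorname{diam}\mathbb T$, together with (16), gives
$$|\Phi(f)-2\Phi(f+\beta)+\Phi(f+2\beta)|\le C\eta^2 .$$
Substitution in (13) completes the proof. ∎

### D. Lower Bounds

**Theorem 3.** *Under the standing assumptions, for all large $N$,*
$$e_N^{\rm det}\ge cN^{-\frac{2\tau-2}d},\qquad e_N^{\rm ran}\ge cN^{-\frac{2\tau-1}d},\qquad e_N^{\rm noisy}\ge cN^{-\frac{2\tau-2}{2\tau+d-1}} .$$

*Proof.* We place the perturbation downstream of the initial state, so that a causal controller must act before it can detect the perturbation online.

*(1) The perturbations.* Apply Lemma 1 at $f_0$, with $B\subset\Omega_0$. Write $V_0,\mu_0,X_0$ for the nominal objects, and put $b_0=f_0+g\mu_0$. Since $Db_0(0)$ is invertible, $g(0)\ne0$ and $d\ge2$, there is a point of $B\setminus\{0\}$ at which some column of $g$ is linearly independent of $b_0$.

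Around that point choose a small smooth flow box
$$(t,y)\in(-t_0,5t_0)\times(-2y_0,2y_0)^{d-1},\qquad b_0=\partial_t,$$
in which the $y$-component of that column is bounded away from zero. Take the section $t=0$ inside a level set of $V_0$, so that each orbit crosses the box at most once.

Let $n$ be a large integer and $h=1/n$. Choose $n^{d-1}$ disjointly supported translates $\alpha_j(y)$ of a fixed radial bump dilated by $h$, inside $(-y_0,y_0)^{d-1}$. Choose likewise $n$ disjointly supported bumps $\beta_k(t)$ inside $(3t_0,4t_0)$, each of integral $h$. For $|\theta_{jk}|\le1$, put
$$\delta=\epsilon h^\tau\sum_{j,k}\theta_{jk}\,\alpha_j(y)\beta_k(t)\,\frac{\nabla V_0}{|\nabla V_0|^2},\qquad f=f_0+\delta .$$
Then $\|\delta\|_{C^i}\le C_i\epsilon h^{\tau-i}$ for every $i$. By interpolation, $f\in\mathcal F$ for a small fixed $\epsilon$.

On the part $A'$ of the box where $t<3t_0$, we have $\delta=0$, and (2) gives
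$$w=\epsilon h^\tau\sum_j\bar\theta_j\alpha_j(y),\qquad\bar\theta_j=\frac1n\sum_k\theta_{jk}.$$
Put $\tilde\mu=-\frac12R^{-1}g^{\mathsf T}\nabla w$. On $A'$, using (3),
$$\mu_f-\mu_0=\tilde\mu+O(h^{2\tau-3}),\qquad|\tilde\mu|\le Ch^{\tau-1},\qquad|D\tilde\mu|\le Ch^{\tau-2}.$$

*(2) A controller estimates the means $\bar\theta_j$.* Start at $x\in A=(0,t_0)\times(-y_0,y_0)^{d-1}$, and let $E(x)=J_f(x)-V_f(x)$. Until the state leaves $A'$, the signal $v=u-\mu_0(x(\cdot))$ is the same for all $\theta$, for a given controller. Define $Z(x,\cdot)=v$ if the state stays in $A'$ during $[0,t_0]$ and $\|v\|_{L^2(0,t_0)}\le1$. Otherwise put $Z(x,\cdot)=0$.

Consider times up to the earlier of $t_0$ and the exit from $A'$. By (1) and dynamic programming, $\|u-\mu_f(x(\cdot))\|_{L^2}\le C\sqrt E$. Since $\dot x=b_0+gv$, it follows that
$$\|v\|_{L^2}+\sup_t|x(t)-X_0(t,x)|\le C(\sqrt E+h^{\tau-1}).$$
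If $E$ and $h$ are small, there is no exit, $Z=v$, and
$$\|Z(x,\cdot)-\tilde\mu(X_0(\cdot,x))\|^2_{L^2(0,t_0)}\le C\min\{1,E(x)\}+Ch^{4\tau-6}.$$
If $E$ is not small, the same inequality holds because its left side is bounded.

In $L^2(A\times(0,t_0))$, the functions $(R^{-1}g^{\mathsf T}\nabla\alpha_j)\circ X_0$ have disjoint supports. By the choice of the box, their squared norms are at least $ch^{d-3}$. Project $Z$ onto them and rescale the coefficients. This produces numbers $z_j$, determined by the controller alone, such that
$$\min\{1,\mathcal E\}\ge c\,h^{2\tau-2}\mathcal D-Ch^{4\tau-6},\qquad\mathcal D=\frac1{n^{d-1}}\sum_j(z_j-\bar\theta_j)^2 .\tag{18}$$
The remainder $h^{4\tau-6}$ is $o(h^{2\tau-1})$.

*(3) The three models.* The remaining arguments are standard in information-based complexity and statistics [20], [21]. Call the support of $\alpha_j\beta_k$ a cell.

**det.** Take $n=\lceil(2N)^{1/d}\rceil$ and run the method on $f_0$. At least half of the cells contain no center. Set $\theta_{jk}=1$ on those cells and $0$ on the others. Then $\theta$ and $-\theta$ yield the same controller, while the average of $\bar\theta_j^2$ is at least $1/4$. One of the two therefore has $\mathcal D\ge1/4$.

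**ran.** Keep the same $n$, and let the $\theta_{jk}$ be independent uniform signs. Condition on the method's randomness and on the visited cells and their signs. The other signs, at least $n^d/2$ of them, remain independent and uniform. Hence
$$\mathbb E\mathcal D\ge n^{1-d}\cdot\frac{n^d/2}{n^2}=\frac h2 .$$

**noisy.** Let $\theta_{jk}=\theta_j$, with independent uniform signs $\theta_j$. Let $N_j$ count the centers in the cells with first index $j$. The Kullback–Leibler divergence between the laws of the data before and after flipping $\theta_j$ is at most $Ch^{2\tau}\mathbb E_\theta N_j$. Its average over $j$ is at most $CNh^{2\tau+d-1}$.

This is below $1/2$ for $n=\lceil C'N^{1/(2\tau+d-1)}\rceil$ with $C'$ large. By Pinsker's and Jensen's inequalities, the average total variation distance is then at most $1/2$. The sign of $z_j$ is therefore wrong with average probability at least $1/4$, and $\mathbb E\mathcal D\ge1/4$.

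In each case, (18) gives the stated bound. ∎

**Observations.**

(1) The squared $H^1$ error of identifying the drift has optimal order $N^{-(2\tau-2)/(2\tau+d)}$ in nonparametric regression [22]. The noisy rate above is strictly faster, so it cannot be obtained by bounding the excess cost by that error. The factor $\ell$ in Theorem 1 supplies the difference.

(2) Theorem 3 applies to every scheme that reads the drift at finitely many points and returns a causal controller. For a Galerkin scheme implemented by quadrature, $N$ is the number of nodes.

(3) The native space serves as the hypothesis class, while the estimator is built from local polynomials. The controller requires a global solution of the model's finite-horizon problem, and that computation is not counted. The threshold $\tau>d+3$ is not claimed to be sharp.

## IV. An Example with Separated Centers

A natural rule, suggested in [2] for choosing bases, puts each new center at a maximum of the power function. For Sobolev kernels of the present smoothness on Lipschitz domains, the resulting centers have separation at least $cN^{-1/d}$ [23]. As a rule for sampling the drift, this can be far from optimal.

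**Theorem 4.** *Under the standing assumptions, let $f_0=0$, $g=R=I$ and $Q=|x|^2$. Fix $c_2>0$. For large $N$, every deterministic method with exact observations at centers separated by $c_2N^{-1/d}$ has*
$$\sup_{f\in\mathcal F}\mathcal E\ge cN^{-(2\tau-d)/d}.$$
*For $d\ge3$, this exceeds the optimal deterministic order by the factor $N^{1-2/d}$.*

*Proof.* Here $V_0=|x|^2$, and $B$ is a ball, say of Euclidean radius $r_1$. Take $\beta\in C_c^\infty(r_1/8,r_1/4)$ with $\int\beta(t)\,dt/t=1$. For each signed coordinate vector $a$, put
$$\delta_a(x)=\beta(|x|)\,\frac{(a\cdot x)\,x}{2|x|^3}.$$
On the shell $r_1/4<|x|<r_1/2$, (2) and (3) give
$$\mu_{\lambda\delta_a}(x)=-x-\tfrac\lambda2\nabla\big(a\cdot x/|x|\big)+O(\lambda^2).$$
For small $\lambda$, the average over $a$ of $|u-\mu_{\lambda\delta_a}(x)|^2$ is therefore at least
$$\tfrac12|u+x|^2+c\lambda^2\ge c\lambda^2|u| .$$

All these drifts vanish for $|x|>r_1/4$, so a controller produces the same motion for each of them until that region is left. A finite-cost motion starting beyond the shell must cross it, with $\dot x=u$. By (1), its excess cost averaged over $a$ is at least $c\lambda^2$.

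Now rescale to $f_a(x)=\lambda\varrho\,\delta_a(x/\varrho)$. These drifts lie in $\mathcal F$ for $\lambda=c\varrho^{\tau-1-d/2}$. Their average excess cost is at least $c\lambda^2\varrho^2=c\varrho^{2\tau-d}$ from every initial state with $|x|>\varrho r_1/2$.

Run the method on $f_0$. At most one center satisfies $|\xi|<c_2N^{-1/d}/2$. Hence, for one of the two choices $\varrho r_1=c_2N^{-1/d}$ and $\varrho r_1=c_2N^{-1/d}/2$, all the $f_a$ vanish at every center. They then yield the same controller, and the claim follows. ∎

## V. Conclusion

For drifts in a ball of $H^\tau$ with $d\ge2$ and $\tau>d+3$, and under the standing assumptions, the number of evaluations needed for near-optimal regulation is determined up to constants in three observation models. The exponents depend only on the dimension and the smoothness of the drift, and kinks of the value function do not change them. It remains open whether the same rates hold for rougher kernels or an unknown input field, and whether an efficient online actor–critic method can attain them.

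## VI. Appendix

*Proof of Lemma 1.* Write the Hamiltonian system $\dot x=\mathcal H_p$, $\dot p=-\mathcal H_x$ as
$$\dot z=\mathsf Az+\mathsf N_s(z),\qquad z=(x,p),$$
where $\mathsf A$ is the linearization for $f_\circ$. Stabilizability and $D^2Q(0)\succ0$ imply that $\mathsf A$ is hyperbolic, with stable subspace $p=Px$ and $P\succ0$. They also imply $A_c^{\mathsf T}P+PA_c\prec0$ for $A_c=Df_\circ(0)-G(0)P$.

Let $\mathcal Gk$ be the bounded solution of $\dot z=\mathsf Az+k$ with $x(0)=0$. Its integral kernel is bounded by $Ce^{-c|t-t'|}$. The map $\mathsf N_s$ is $C^1$ and vanishes at $0$. Its derivative is uniformly small for small $z$ and drifts near $f_\circ$. By the uniform contraction principle,
$$z=e^{t\mathsf A}(x,Px)+\mathcal G\mathsf N_s(z)$$
has a unique small bounded solution $z=(X,p)$. It is $C^1$ in $(x,s)$, and smooth when the data are smooth.

These solutions form the stable manifold. As in [15], it is the graph of $\nabla U$ for a $C^2$ solution $U$ of the HJB equation, with $U(0)=0$ and $D^2U$ close to $P$ on $2B$. Hence $D(f'+g\mu_f)$ is close to $A_c$, which gives the contraction.

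A finite-cost trajectory is uniformly continuous and square integrable, so it tends to $0$. By (1) applied to $U$, it costs at least $U(x)$ if it stays in $2B$, and at least $\min_{\partial(2B)}U$ otherwise. Thus $V_f=U$ on $B$.

Differentiation of the fixed-point equation gives
$$\partial_sz=\mathcal G\big(D\mathsf N_s(z)\,\partial_sz+k_s\big),\qquad k_s=\big(\delta(X),-D\delta(X)^{\mathsf T}p\big).\tag{19}$$
Since $|p|\le C|X|$, we get $\|\partial_sz\|_\infty\le C\min\{\Lambda,\|\delta\|_{C^1}\}$. Similarly $\|D_xz\|_\infty\le C$. This completes part 1.

Differentiating the HJB equation in $s$ and integrating along $X$ gives $\partial_sV=\int_0^\infty p\cdot\delta(X)\,dt$. Differentiating this integral in $x$ and $s$ proves (2).

For part 3, compare (19) at $s$ and at $0$. The coefficient $D\mathsf N_s(z)$ changes by $O(\|\delta\|_{C^2})$, and $k_s$ changes by $O(\|\delta\|_{C^1}\|\delta\|_{C^2})$. So $\partial_sz$ changes by $O(\|\delta\|_{C^1}\|\delta\|_{C^2})$. Since $\nabla V=p|_{t=0}$, integration in $s$ proves (3). ∎

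*Proof of Lemma 2.* An open-loop control that steers a point into $B$ also does so from nearby points and for nearby drifts, at nearly the same cost. Hence $V_{f_\circ}$ is upper semicontinuous and finite on an open set containing $K$. In particular, it equals $c_0$ on $\partial K$.

Embed $\Omega$ in a large torus, and take $0\le\chi_K\le1$. Choose a smooth $\vartheta\ge0$ that vanishes exactly on $K$. Use the input field $[\chi_Kg,\ \vartheta I]$, the input weight $\operatorname{diag}(R,I)$, and the state cost $\chi_KQ+1-\chi_K$.

Off $K$, the new system is fully actuated. It can follow any finite-cost trajectory of the original system at finite cost, and it can reach any neighborhood of $K$ from anywhere. So its value function for the drift $\chi_Kf_\circ$ is finite everywhere. Compactness and the opening remark give $V_f\le C$ on $\mathbb T$ for all $f\in\mathcal U$, once $\epsilon_0$ is small.

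An $\epsilon$-optimal trajectory satisfies $|x|^2\le C/T$ at some time before $T$. For large $T$, it therefore has $V_f(x(T))\le C/T+\epsilon$. Since $V_f\ge c$ outside $\frac14B$, it lies in $\frac14B$ at time $T$ when $T$ is large and $\epsilon$ is small. This justifies (4).

Take $\Psi=\chi V_f+(1-\chi)C$ in (4), with $\chi$ as in the proof of Theorem 1. Only controls in a fixed ball of $L^2(0,T)$ matter. By Gronwall's inequality, $V_f$ is an infimum of functions that are uniformly bounded in $C^2$. It is thus Lipschitz and semiconcave. The same representation and the first formula in (2) give the Lipschitz dependence on $f$. Minimizers exist by weak compactness. This proves part 1.

After its last visit to $\partial K$, a finite-cost trajectory of either problem lies in $K$ and is a trajectory of both. So the torus value for $\chi_Kf_\circ$ is at least $c_0$ on $\partial K$. On $\Omega_0$ it is at most $V_{f_\circ}$, because original trajectories of cost below $c_0$ stay in $K$.

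Choose $c_1$ strictly between $\sup_{\Omega_0}V_{f_\circ}$ and $c_0$. For small $\epsilon_0$, all torus values are at most $c_1-c$ on $\Omega_0$ and exceed $c_1$ on $\partial K$. By the last-visit argument, a trajectory of cost below $c_1$ in either problem never meets $\partial K$. Since it tends to the origin, it stays in $K$. ∎
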